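\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pmax}{P_{\max}}
\newcommand{\ue}{\mathbf{e}}

\title{The Reach of 1-Bit Flips in 3-Objective Pareto Optimization with Chance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $3$-objective formulation of chance constrained problems trades off the expected weight, the variance and a deterministic value of a solution. Neumann and Witt showed that $1$-bit flips suffice to optimize it when this value is the number of chosen items. We ask how far this extends to the chance constrained knapsack problem, where items have different profits, and show that the limit is exactly three distinct profit values. For any three values, and under a tie-breaking condition that can always be enforced, SEMO and GSEMO find optimal solutions for all bounds and confidence levels in expected time $O(\pmax n^2)$, where $\pmax$ bounds the population size. The bi-objective formulation can need time $n^{\Omega(n)}$ already for two values. The proof rests on a connectedness theorem for Pareto sets of knapsack problems. For four values, we construct an optimum at Hamming distance $\Omega(n)$ from every other Pareto optimal solution. There SEMO has infinite expected runtime and GSEMO has expected runtime $n^{\Omega(n)}$, although the population size is polynomial.
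\end{abstract}

\section{Introduction}

Pareto optimization solves a constrained problem by turning the constraint into an objective and maintaining a population of trade-offs. It is well suited to chance constraints, which have to hold with a prescribed probability $\alpha$. For independent Normally distributed weights, the trade-offs between expected weight and variance contain optimal solutions for every $\alpha\ge 1/2$ \cite{ISNN81,NW22}.

Neumann and Witt \cite{NW23} added a deterministic value $c(x)$ as a third objective. For $c(x)=|x|_1$, they proved that all required trade-offs are found in expected time $O(\pmax n^2)$ using $1$-bit flips only, whereas the analysis of the bi-objective formulation relies on swaps. Sliding window selection improves the dependence on the population size for the same function $c$ \cite{NW24}. The model of \cite{NW23} also covers the chance constrained knapsack problem, where $c(x)$ is a sum of profits. For this problem, the $3$-objective approach has been studied experimentally \cite{PNAN24}, and there are runtime analyses of single-objective algorithms on special instances \cite{NS19,XNNS21}.

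We ask for which profits the third objective still makes $1$-bit flips sufficient. With unit profits, optimal solutions minimize a weighted sum of the objectives and can be built greedily. This fails as soon as there are two profit values. Nevertheless, we show that $1$-bit flips suffice for up to three distinct values, however large they are, and that they fail for four.

Our first contribution is structural. If a deterministic knapsack instance has no four pairwise incomparable items, then its Pareto set is connected under $1$-bit flips, with paths of linear length (Theorem~\ref{thm:conn}). This extends the bound $O(\pmax n^2)$ to three profit values (Theorem~\ref{thm:upper}). It also gives a superpolynomial separation of the $3$-objective from the bi-objective formulation (Theorem~\ref{thm:2D}). Our second contribution shows that the failure at four values is not repaired by flipping a few more bits. An optimum can be at distance about $n/18$ from all other Pareto optimal solutions (Theorem~\ref{thm:isolated}), and the algorithms can get trapped by this (Theorem~\ref{thm:lower}).

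Connectedness of Pareto sets is a classical topic. Gorski, Klamroth and Ruzika \cite{GKR11} showed that it fails in general for several knapsack variants, and Liefooghe, Paquete and Figueira \cite{LPF13} examined it experimentally. Gorski, Paquete and Pedrosa \cite{GPP12} proved it for unconstrained problems in which two of three objectives have binary coefficients. Tavassoli Kejani, Sutton and Neumann \cite{TSN26} analyzed GSEMO on bi-objective spanning trees whose weights take two or three values. Our positive result restricts neither the costs nor the size of the profits. To our knowledge, the threshold between three and four values has not been identified before.

Section~\ref{sec:prelim} defines the problems, and Section~\ref{sec:3D} the formulation and the algorithms. Section~\ref{sec:three} contains the analysis for three profit values and Section~\ref{sec:four} the lower bound for four. We finish with some conclusions.

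\section{Preliminaries}
\label{sec:prelim}

There are $n$ items. Item $i$ has a profit $p_i>0$ and a weight $w_i\sim N(\mu_i,\sigma_i^2)$ with $\mu_i,\sigma_i\ge1$. The weights are independent. For $x\in\{0,1\}^n$, let
\[
w(x)=\sum_i w_ix_i,\quad \mu(x)=\sum_i\mu_ix_i,\quad v(x)=\sum_i\sigma_i^2x_i,\quad c(x)=\sum_i p_ix_i .
\]
For $\alpha\in[1/2,1)$, $k\le c(1^n)$ and $B\ge0$, we consider the problems
\begin{align}
\min W &\quad\text{subject to}\quad \Pr(w(x)\le W)\ge\alpha \text{ and } c(x)\ge k, \label{eq:min}\\
\max c(x) &\quad\text{subject to}\quad \Pr(w(x)\le B)\ge\alpha. \label{eq:max}
\end{align}
Let $K_\alpha\ge0$ be the $\alpha$-quantile of the standard Normal distribution and $\hat w_\alpha(x)=\mu(x)+K_\alpha\sqrt{v(x)}$. Then $\Pr(w(x)\le W)\ge\alpha$ holds iff $\hat w_\alpha(x)\le W$.

We call a set of solutions \emph{complete} if, for every $\alpha$ and every $x$, it contains a solution $y$ with $c(y)\ge c(x)$ and $\hat w_\alpha(y)\le \hat w_\alpha(x)$. A complete set contains optimal solutions of \eqref{eq:min} and \eqref{eq:max} for all $\alpha$, $k$ and $B$.

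A set of items is a \emph{class} if, within it, $p_i>p_j$ implies $\mu_i\le\mu_j$ and $\sigma_i\le\sigma_j$. Items of equal profit always form a class. Hence, an instance with $d$ distinct profit values can be partitioned into $d$ classes. We regard a partition into classes as part of the instance. The algorithms do not use it.

\section{3-Objective Pareto Optimization}
\label{sec:3D}

\subsection{3-Objective Formulation}

Following \cite{NW23}, we use $f_{3D}(x)=(\mu(x),v(x),c(x))$, where $\mu$ and $v$ are minimized and $c$ is maximized. A solution \emph{dominates} another one if it is at least as good in each objective. It does so \emph{strongly} if, in addition, the objective vectors differ. A solution that is not strongly dominated, and its objective vector, are \emph{Pareto optimal}.

The algorithms keep only one solution per objective vector, so ties matter. We call an instance \emph{tie-free} if any two solutions with the same objective vector contain the same number of items from each class. This is automatic for unit profits, and it holds for generic expected weights.

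Any instance can be made tie-free by adding $\varepsilon(n+1)^j$ to all profits in the $j$th class. For small enough $\varepsilon>0$, the new profit of a solution determines its number of items in each class, and strict inequalities between profits of solutions are preserved. A complete set for the new instance is therefore complete for the old one.

\subsection{Algorithms}

SEMO \cite{LTZ04} and GSEMO \cite{Giel03} start with a population $P_0$ consisting of one uniformly random solution. In step $t$, they choose a parent from $P_t$ uniformly at random and mutate it. If no member strongly dominates the offspring, it is inserted and all members that it dominates are removed. SEMO flips one uniformly chosen bit, and GSEMO flips each bit independently with probability $1/n$. Applied to $f_{3D}$, they are called SEMO3D and GSEMO3D.

A Pareto optimal objective vector never leaves the population. For both algorithms, a given parent is chosen and a given single bit is flipped with probability at least $1/(en|P_t|)$.

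Time is measured in steps, and $\pmax$ denotes any number that bounds $|P_t|$ throughout the run. We call $\sum_{t<\tau}1/|P_t|$ the \emph{scaled time} up to step $\tau$. It is at least $\tau/\pmax$. We use additive drift in the following form. Suppose that a potential $\Psi_t\ge0$ decreases in expectation by at least $1/(\beta|P_t|)$ in every step $t<\tau$. Summing over the steps shows that the expected scaled time up to $\tau$ is at most $\beta\Psi_0$.

The next two lemmas adapt the standard fitness level and multiplicative drift arguments \cite{Weg02,DJW12}. They hold for both algorithms.

\begin{lemma}
\label{lem:ones}
From any population, the expected scaled time until $1^n$ is included is at most $en^2$. For integer profits, it is also at most $en(1+\ln c(1^n))$.
\end{lemma}

\begin{proof}
The largest profit in the population never decreases. Let $x\ne1^n$ attain it, and assume $p_1\ge\dots\ge p_n$. Let $i\ge0$ be maximal with $c(x)\ge p_1+\dots+p_i$. Then $x$ misses one of the first $i+1$ items, and adding this item increases $i$. The potential $n-i$ gives the first bound.

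For integer profits, let $D=c(1^n)-c(x)$. Use the potential $1+\ln D$, with value $0$ for $D=0$. Adding a missing item $i$ lowers it by at least $p_i/D$, and these amounts sum to $1$.
\end{proof}

A \emph{route} is a sequence $F_0=f_{3D}(1^n),F_1,\dots,F_\ell$ of Pareto optimal objective vectors, together with integers $m_1,\dots,m_\ell\ge1$, such that every solution with vector $F_{s-1}$ has at least $m_s$ Hamming neighbors with vector $F_s$. Its \emph{difficulty} is $\prod_s(1+1/m_s)$.

\begin{lemma}
\label{lem:routes}
Consider $M$ routes of difficulty at most $A$ and a population containing $1^n$. The expected scaled time until the population contains all vectors of all these routes is at most $4en\ln(1+MA)$.
\end{lemma}

\begin{proof}
For each route, let $s$ be maximal such that $F_0,\dots,F_s$ are present. Give the route the value $\prod_{r>s}(1+1/m_r)$ if $s<\ell$, and the value $0$ otherwise. This value never increases. If $s<\ell$ and $m=m_{s+1}$, then with probability at least $m/(en|P_t|)$ it drops by a fraction of at least $1/(m+1)$.

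The sum $\Phi_t$ of all values thus drops in expectation by at least $\Phi_t/(2en|P_t|)$. As long as some vector is missing, $\Phi_t\ge1$, and concavity gives
\[
\ln(1+\Phi_t)-\ln(1+\Phi_{t+1})\ge\frac{\Phi_t-\Phi_{t+1}}{2\Phi_t}.
\]
The claim follows with the potential $\ln(1+\Phi_t)$.
\end{proof}

\section{Analysis for Three Profit Values}
\label{sec:three}

\subsection{Connectedness of the Pareto Set}

We first consider deterministic costs $a_i>0$. In this subsection, dominance refers to minimizing $a(x)=\sum_i a_ix_i$ and maximizing $c(x)$.

Sort the items by nondecreasing ratio $a_i/p_i$, and call the prefixes of this order \emph{greedy solutions}. Each of them minimizes $a(x)-\theta c(x)$ for some $\theta>0$, namely the ratio of its last item (of the first item, for the empty prefix). Hence, greedy solutions are Pareto optimal.

A \emph{chain} is a sequence of items with nondecreasing costs and nonincreasing profits. By Dilworth's theorem, the items can be partitioned into three chains iff no four of them are pairwise incomparable. The last step of the following proof uses the usual exchange inequality for separable convex functions (see, e.g., \cite{HS90}).

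\begin{theorem}
\label{thm:conn}
Suppose that the items can be partitioned into three, possibly empty, chains. Then every Pareto optimal solution is joined to $1^n$ by a path of at most $2n$ single bit flips on which all solutions are Pareto optimal.
\end{theorem}

\begin{proof}
Let $x$ be Pareto optimal. If $x$ contains an item but misses an earlier item of the same chain, then the two have equal cost and equal profit, since otherwise swapping them would improve $x$. After reordering identical items, $x$ is therefore a union of three chain prefixes.

Every solution is dominated by the union of prefixes with the same item counts. Thus it suffices to work with the vectors $u=(u_1,u_2,u_3)$ of prefix lengths. Here $a(u)$ is a sum of increasing convex functions of the single coordinates, and $c(u)$ is a sum of increasing concave ones. Let $\ue_j$ denote the $j$th unit vector.

\emph{Choice of a greedy solution.} Break ties in the greedy order consistently with the chains, and let $g^0,\dots,g^n$ be the vectors of the greedy solutions. Let $u$ be the vector of $x$. For each $j$, choose $t_j$ with $g^{t_j}_j=u_j$, and rename the chains such that $t_1\le t_2\le t_3$. Then $g=g^{t_2}$ satisfies
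\begin{equation}
\label{eq:sandwich}
u_1\le g_1,\qquad u_2=g_2,\qquad u_3\ge g_3 .
\end{equation}
Let $\theta>0$ belong to $g$, and write $h(u)=a(u)-\theta c(u)=\sum_jh_j(u_j)$. Each $h_j$ is convex and minimal at $g_j$. A vector that strongly dominates another one has a strictly smaller $h$-value.

We claim the following for every Pareto optimal $u\neq g$ satisfying \eqref{eq:sandwich}: either $u_1<g_1$ and $u+\ue_1$ is Pareto optimal, or $u_3>g_3$ and $u-\ue_3$ is Pareto optimal. Such a step preserves \eqref{eq:sandwich}. The claim thus leads to $g$ in at most $n$ steps, and the greedy solutions lead on to $1^n$ in at most $n$ further steps.

\emph{If removing an item fails.} Suppose that $u_3>g_3$ and that $y$ strongly dominates $u-\ue_3$. We show
\begin{equation}
\label{eq:y}
u_1<g_1,\qquad y_1>u_1,\qquad y_2<u_2,\qquad y_3\ge u_3 .
\end{equation}
If $y_3<u_3$, then item number $y_3+1$ of the third chain is at least as good as item number $u_3$. In this case, $y+\ue_3$ would strongly dominate $u$. Hence $y_3\ge u_3$, which gives $h_3(y_3)\ge h_3(u_3)$. We also have $h_2(y_2)\ge h_2(u_2)$, as $u_2=g_2$.

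Now $h(y)<h(u-\ue_3)\le h(u)$ forces $h_1(y_1)<h_1(u_1)$. Since $u_1\le g_1$, this implies $u_1<g_1$ and $y_1>u_1$. Finally, $a(y)<a(u)$ is then only possible if $y_2<u_2$.

\emph{If adding an item fails.} Suppose that $u_1<g_1$ and that $z$ strongly dominates $u+\ue_1$. Symmetrically, we obtain
\begin{equation}
\label{eq:z}
u_3>g_3,\qquad z_1\le u_1,\qquad z_2>u_2,\qquad z_3<u_3 .
\end{equation}
Indeed, if $z_1>u_1$, then $z-\ue_1$ would strongly dominate $u$. So $z_1\le u_1$, and $h(z)<h(u+\ue_1)\le h(u)$ forces $h_3(z_3)<h_3(u_3)$. This gives $u_3>g_3$ and $z_3<u_3$. Then $c(z)>c(u)$ requires $z_2>u_2$.

\emph{Both cannot fail.} Assume that the claim is false. Since $u\neq g$, one of the two cases applies. By the first inequalities in \eqref{eq:y} and \eqref{eq:z}, the other one applies too. So both $y$ and $z$ exist.

Let $m=u+\ue_1-\ue_3$. By \eqref{eq:y} and \eqref{eq:z}, each coordinate of $m$ lies between those of $y$ and $z$. The same then holds for $u'=y+z-m$, which is therefore a valid vector of prefix lengths. Convexity in each coordinate, dominance and separability give, in this order,
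\[
a(u')+a(m)\le a(y)+a(z)\le a(u-\ue_3)+a(u+\ue_1)=a(u)+a(m).
\]
The same holds for $c$ with the inequalities reversed. The second inequality is strict for $a$ or for $c$. Hence, $u'$ strongly dominates $u$, a contradiction.
\end{proof}

\subsection{Runtime Analysis}

We return to stochastic weights. As in \cite{ISNN81,NW22,NW23}, we linearize them by $f_\lambda(x)=\lambda\mu(x)+(1-\lambda)v(x)$.

\begin{theorem}
\label{thm:upper}
Consider a tie-free instance with at most three classes, for example one with at most three distinct profit values. Then SEMO3D and GSEMO3D compute a complete population in expected time $O(\pmax n^2)$.
\end{theorem}

\begin{proof}
Call $\lambda\in(0,1)$ \emph{regular} if $f_\lambda(x)=f_\lambda(y)$ implies $\mu(x)=\mu(y)$ and $v(x)=v(y)$. All but finitely many $\lambda$ are regular. Let $X$ be the set of solutions that are Pareto optimal for $(f_\lambda,c)$ for some regular $\lambda$. They are Pareto optimal for $f_{3D}$ as well.

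We first show that $X$ is complete. We have $0^n\in X$. Given $\alpha$ and $x\ne0^n$, let $\bar x$ minimize $\hat w_\alpha$ on $Y=\{y\mid c(y)\ge c(x)\}$. The square root lies below its tangent at $v(\bar x)>0$. Therefore,
\[
\hat w_\alpha(y)-\hat w_\alpha(\bar x)\le\frac{f_{\bar\lambda}(y)-f_{\bar\lambda}(\bar x)}{\bar\lambda},
\qquad\text{where }\ \bar\lambda=\Bigl(1+\frac{K_\alpha}{2\sqrt{v(\bar x)}}\Bigr)^{-1}.
\]
So every minimizer of $f_{\bar\lambda}$ on $Y$ minimizes $\hat w_\alpha$ on $Y$. For a regular $\lambda$ close enough to $\bar\lambda$, every minimizer of $f_\lambda$ on the finite set $Y$ also minimizes $f_{\bar\lambda}$. One of largest profit among them belongs to $X$.

Now let $x\in X$, with corresponding regular $\lambda$. For the costs $a_i=\lambda\mu_i+(1-\lambda)\sigma_i^2$, each class can be ordered as a chain. Theorem~\ref{thm:conn} gives a path $1^n=x^0,\dots,x^\ell=x$ in $X$ with $\ell\le2n$. We show that its objective vectors form a route with all $m_s=1$.

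Let $f_{3D}(y)=f_{3D}(x^{s-1})$. As the instance is tie-free, $y$ and $x^{s-1}$ contain equally many items of each class. Both are Pareto optimal for $(f_\lambda,c)$, so they contain the same chain prefixes up to items with identical pairs $(a_i,p_i)$. Hence, some single flip of $y$ yields the $(f_\lambda,c)$-value of $x^s$. By regularity, it yields the vector $f_{3D}(x^s)$.

We obtain at most $2^n$ routes, each of difficulty at most $4^n$. By Lemmas~\ref{lem:ones} and~\ref{lem:routes}, all vectors $f_{3D}(x)$ with $x\in X$ are present after expected scaled time $O(n^2)$.
\end{proof}

More classes can be handled with more objectives. Given $d$ classes, arrange them in $r=\lceil d/3\rceil$ groups of at most three classes. Let $c_j(x)$ be the profit that $x$ obtains from group $j$.

\begin{corollary}
\label{cor:more}
If the instance is tie-free for the objectives $(\mu,v,c_1,\dots,c_r)$, then SEMO and GSEMO with these objectives compute a complete population in expected time $O(\pmax n^2)$.
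\end{corollary}

\begin{proof}
A solution is Pareto optimal for $(f_\lambda,c_1,\dots,c_r)$ iff, for every $j$, its part in group $j$ is Pareto optimal for $(f_\lambda,c_j)$. This holds in particular for Pareto optimal solutions of $(f_\lambda,c)$. The paths of Theorem~\ref{thm:conn} for the single groups can thus be concatenated to a Pareto optimal path of length at most $2n$. The rest of the previous proof is unchanged.
\end{proof}

\subsection{Comparison with the Bi-Objective Formulation}

For Problem~\eqref{eq:min}, the formulation of \cite{NW22} assigns $(\mu(x),v(x))$ to solutions with $c(x)\ge k$. All other solutions receive the penalty $(k-c(x))\cdot(1+\mu(1^n),1+v(1^n))$. GSEMO with this formulation is called GSEMO2D. A simple knapsack trap, of a kind familiar from single-objective analyses \cite{ZH07}, shows that Theorem~\ref{thm:upper} depends on the third objective.

\begin{theorem}
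\label{thm:2D}
There are instances of Problem~\eqref{eq:min} with two profit values on which SEMO3D and GSEMO3D need expected time $O(n^3)$, whereas GSEMO2D needs time $n^{\Omega(n)}$ with probability at least $1/2-o(1)$.
\end{theorem}

\begin{proof}
Take $n-1$ small items with $p_i=1$ and $\mu_i=\sigma_i^2=2$, and one large item with $p_n=n-1$ and $\mu_n=\sigma_n^2=2n-1$. Let $k=n-1$. The unique optimum consists of all small items. The instance is tie-free by the parity of $\mu(x)$, and it has $2n$ objective vectors. Theorem~\ref{thm:upper} gives the upper bound.

GSEMO2D keeps a single solution, as its two objectives coincide. With probability $1/2-o(1)$, the initial solution contains the large item and at most $2n/3$ small ones. Every accepted offspring other than the optimum has the same property. Creating the optimum then takes at least $n/3$ specific flips, which has probability at most $n^{-n/3}$ per step.
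\end{proof}

\section{Lower Bound for Four Profit Values}
\label{sec:four}

We now construct a solution $x^*$ that is only slightly cheaper than three distant solutions of the same profit. Every small change of $x^*$ is beaten by applying the same change to one of these three.

\subsection{The Instance}

Let $R\ge4$ be an integer, and set $L=4R$, $N=2L^2+L-1$ and $n=18R+2$. The four classes and the solution $x^*$ are as follows.
\begin{center}
\begin{tabular}{l|cccc}
class $j$ & 1 & 2 & 3 & 4\\ \hline
profit of each item & $N+1$ & $N$ & $L$ & $(L+2)N+1-L^2$\\
number of items & $6R$ & $6R$ & $6R$ & $2$\\
number of items in $x^*$ & $R$ & $5R$ & $R$ & $1$
\end{tabular}
\end{center}
For $j\in\{1,3,4\}$, let $y_j(x)$ be the number of items of class $j$ in $x$ minus that in $x^*$. For $j=2$, let $y_2(x)$ be the negative of this difference. The \emph{position} $y(x)$ ranges over the box
\[
Q=\{-R,\dots,L+R\}^3\times\{-1,0,1\}.
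\]
We have $c(x)-c(x^*)=q\cdot y(x)$ for $q=(N+1,\,-N,\,L,\,(L+2)N+1-L^2)$.

Let $d(x)$ be the Hamming distance from $x$ to $x^*$, and define
\begin{align*}
\varphi(y)&=4L\|y\|_1-(4L+3)(y_1+y_2+y_3)+y_4,\\
b(x)&=\varphi(y(x))+4L\bigl(d(x)-\|y(x)\|_1\bigr).
\end{align*}
The number $d(x)-\|y(x)\|_1$ is even and nonnegative. We call $x$ \emph{tight} if it is $0$. Every position has tight solutions.

The two norm terms in $b$ cancel, so $b(x)=b(0^n)+\sum_ib_ix_i$ with integers $|b_i|\le8L+3$. We set
\[
\mu_i=\sigma_i^2=Hp_i+b_i,\qquad H=n(8L+3)+1 .
\]
Then a larger profit always means a larger value of $\mu=v$. Consequently, $x$ dominates $x'$ iff $c(x)=c(x')$ and $b(x)\le b(x')$.

All input numbers are integers of size $O(n^5)$, and the population never has more than $c(1^n)+1=O(n^3)$ members. There are eight \emph{kinds} of identical items, determined by the class and by membership in $x^*$.

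Two distinct positions $y,y'\in Q$ are \emph{rivals} if $q\cdot y=q\cdot y'$. The following vectors satisfy $q\cdot z^i=0$:
\[
z^1=(-1,L+1,L,1),\qquad z^2=(L,-1,L,-1),\qquad z^3=(L,L,-1,0).
\]
Their values are
\begin{equation}
\label{eq:phi}
\varphi(z^1)=6L+1,\qquad\varphi(z^2)=6L+2,\qquad\varphi(z^3)=2L+3 .
\end{equation}

\begin{lemma}
\label{lem:rivals}
The difference of two rivals is one of the twelve vectors $\pm z^i$ and $z^i-z^j$, $i\ne j$. The instance is tie-free.
\end{lemma}

\begin{proof}
Let $z\in\mathbb Z^4$ with $q\cdot z=0$. Subtracting a multiple of $z^1$ makes the last entry $0$. Adding a multiple of $z^1+z^2=(L-1,L,2L,0)$ then makes the first two entries equal. The resulting vector $z'$ satisfies $z'_1+Lz'_3=0$, so it is a multiple of $z^3$. Hence $z=r_1z^1+r_2z^2+r_3z^3$ for integers $r_i$, that is,
\[
z_1=L(r_2+r_3)-r_1,\quad z_2=L(r_1+r_3)+r_1-r_2,\quad z_3=L(r_1+r_2)-r_3 .
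\]
Let $S$ be the largest absolute value of the three sums $r_i+r_j$. Then $|r_i|\le3S/2$, so one of $z_1,z_2,z_3$ has absolute value at least $(L-3)S$.

For a difference of rivals, this is at most $L+2R<2(L-3)$. Hence $S\le1$. The three sums add up to an even number and are not all $0$, so exactly two of them are $\pm1$. These twelve possibilities are the stated vectors.

Modulo $4L$, the value $b(x)$ is a linear function of $y(x)$. By \eqref{eq:phi}, this function takes the values $2L+1$, $2L+2$ and $2L+3$ on $z^1$, $z^2$ and $z^3$. It is therefore nonzero on all twelve vectors, and solutions at rival positions have different $b$-values.
\end{proof}

Call a position \emph{optimal} if its $\varphi$-value is smaller than that of all its rivals. The Pareto optimal solutions are exactly the tight solutions at optimal positions.

For $j\le3$, call coordinate $j$ of $y$ \emph{low} if $y_j\le R$, \emph{high} if $y_j\ge3R$, and \emph{middle} otherwise. Each of the twelve vectors has exactly two \emph{long} entries, of absolute value at least $L$, among its first three. Both are positive for $z^i$, both are negative for $-z^i$, and their signs differ for $z^i-z^j$. The size of the box implies the following.
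\begin{itemize}
\item[$(*)$] If $y+z$ is a rival of $y$, then $y$ is low where $z$ has a positive long entry, and high where $z$ has a negative long entry.
\end{itemize}

\subsection{An Isolated Optimum}

\begin{theorem}
\label{thm:isolated}
For every $\alpha$, the solution $x^*$ is the unique optimum of Problem~\eqref{eq:min} with $k=c(x^*)$ and of Problem~\eqref{eq:max} with $B=\hat w_\alpha(x^*)$. It is Pareto optimal, and every other Pareto optimal solution has Hamming distance at least $R=(n-2)/18$ from it.
\end{theorem}

\begin{proof}
By $(*)$, the rivals of position $0$ are $z^1$, $z^2$ and $z^3$. They have positive $\varphi$-values. Every $x\ne x^*$ at position $0$ has $b(x)\ge8L$, whereas $b(x^*)=0$. Thus $x^*$ is Pareto optimal and no other solution has its objective vector. Since $\hat w_\alpha$ is strictly increasing in $\mu=v$, the first statement follows.

Let $0<d(x)<R$ and $\delta=y(x)$. If $\delta=0$, then $b(x)\ge8L>\varphi(z^3)$, and the tight solutions at $z^3$ strongly dominate $x$.

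Otherwise, choose a coordinate $j$ with $\delta_j\ne0$, taking $j=4$ if possible. In each coordinate, both signs occur among $z^1,z^2,z^3$. Let $z$ be one of these vectors with $z_j\delta_j<0$. Then $\delta+z\in Q$, because $\|\delta\|_1<R$ and because either $\delta_4=0$ or $\delta_4+z_4=0$. Moreover, $\|\delta+z\|_1\le\|\delta\|_1+\|z\|_1-2$. With \eqref{eq:phi}, we get
\[
\varphi(\delta+z)\le\varphi(\delta)+\varphi(z)-8L<\varphi(\delta)\le b(x).
\]
Hence, the tight solutions at $\delta+z$ strongly dominate $x$.
\end{proof}

\subsection{Runtime Analysis}

Isolation alone does not imply a runtime bound, since an algorithm could reach $x^*$ through dominated solutions. We show that the solutions blocking this way can be found first.

For each $\delta\in Q$ with $0<\|\delta\|_1<R$, let $y^\delta$ be the optimal position with the same profit as $\delta$. By $(*)$ and the previous proof, $y^\delta=\delta+z^j$ for some $j$. Set $y^0=z^3$. The \emph{guards} are the objective vectors of the tight solutions at the positions $y^\delta$, $\|\delta\|_1<R$.

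There are $O(n^3)$ guards, and every $x$ with $0<d(x)<R$ is strongly dominated by one of them. All guards are Pareto optimal, except that the one at $z^3$ is strongly dominated by $x^*$ and by no other solution.

\begin{lemma}
\label{lem:guards}
If $x^*$ is deleted from the search space, then every guard lies on a route of difficulty $n^{O(1)}$.
\end{lemma}

\begin{proof}
A \emph{segment} is a sequence of unit steps in $Q$ along one coordinate in one direction. We first join $y(1^n)$ and each $y^\delta$, $\delta\ne0$, to the center $o=(2R,2R,2R,0)$ by $O(1)$ segments of optimal positions.

We use the following rule. Let $y$ be optimal and $y'=y+s\ue_j\in Q$ with $s=\pm1$. \emph{If every rival $y'+z$ of $y'$ has $sz_j\ge0$, then $y'$ is optimal.} Indeed, $y+z$ then lies in $Q$ and is a rival of $y$. As $\varphi$ is separable and convex,
\[
\varphi(y'+z)-\varphi(y')\ge\varphi(y+z)-\varphi(y)>0 .
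\]

By $(*)$, a position with at least two middle coordinates has no rivals, and so it is optimal. Such positions are joined to $o$ by at most four segments. If an optimal position has exactly one middle coordinate, move another one of the first three coordinates to $2R$. Along the way, the difference $z$ to any rival has a long entry in the moving coordinate, and by $(*)$ it points in the direction of the move. The rule applies. Hence, every optimal position with a middle coordinate is joined to $o$ as required.

The greedy solutions for the costs $\mu_i$, with the items ordered kind by kind, are Pareto optimal. They lead from $1^n$ to $0^n$ in eight segments. Along them, $y_1$ runs from $L+R$ to $-R$ and thus becomes middle. This joins $y(1^n)$ to $o$.

At $y^\delta=\delta+z^j$, coordinate $j$ is low and the other two are high. Increase coordinate $j$ to $2R$, and consider the difference $z$ to a rival along the way. If $z_j$ is long, it is positive by $(*)$. If not, the other two entries are long and negative, so $z=-z^j$ and $z_j=1$. The rule applies again and joins $y^\delta$ to $o$.

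By Theorem~\ref{thm:isolated}, none of these paths passes through position $0$. The remaining guard at $z^3$ is one step away from $y^{\ue_3}=z^3+\ue_3$. This is the optimal position for $\delta=\ue_3$ because $\varphi(z^3+\ue_3)=-6L$, while its rivals have values at least $-3$.

It remains to bound the difficulty. By tie-freeness, a solution with the vector of a tight solution at $y$ is itself a tight solution at $y$. A step that decreases $|y_j|$ can be made by undoing any of the $|y_j|$ flips in class $j$. A step that increases $|y_j|$ can be made by flipping any remaining item of the appropriate kind. Along one segment, each number $m_s$ of such choices therefore occurs at most twice. So each segment contributes a factor of at most $\prod_{m=1}^n(1+1/m)^2=(n+1)^2$.
\end{proof}

\begin{theorem}
\label{thm:lower}
On this instance, with probability at least $n^{-O(1)}$, SEMO3D never finds $x^*$. With probability at least $n^{-O(1)}$, GSEMO3D does not find it within $n^R/2$ steps. Their expected runtimes are thus infinite and $n^{\Omega(n)}$, respectively.
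\end{theorem}

\begin{proof}
With probability at least $1/8$, the initial solution contains both items of class $4$ and at least half of the total profit of the other classes. Its profit then exceeds $c(x^*)$. Fix such an initial solution.

Let $\eta_t$ be the probability that step $t$ creates $x^*$, given a population $P_t$ without $x^*$. The members of $P_t$ have distinct objective vectors. Each vector is determined by how many items of each kind are flipped relative to $x^*$. Hence, at most $8^j$ members have distance $j$ from $x^*$. For both algorithms,
\[
\eta_t\le\frac1{|P_t|}\sum_{j\ge1}\Bigl(\frac8n\Bigr)^j\le\frac{16}{n|P_t|}\le\frac12 .
\]

Consider the modified process in which each step is conditioned on not creating $x^*$, and write $E'$ for its expectation. Any step with another offspring is at least as likely there as in the original process. The steps used in Lemma~\ref{lem:ones} do not create $x^*$, because the largest profit exceeds $c(x^*)$. So Lemma~\ref{lem:ones} applies to the modified process, and so does Lemma~\ref{lem:routes} with the routes of Lemma~\ref{lem:guards}. For the first time $\tau$ at which all guards are present, they give
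\[
E'\Bigl[\sum_{t<\tau}\frac1{|P_t|}\Bigr]=O(n\log n).
\]
The probability of a trajectory avoiding $x^*$ up to $\tau$ equals its modified probability times $\prod_{t<\tau}(1-\eta_t)$. We use $1-\eta_t\ge e^{-2\eta_t}$ and Jensen's inequality. The original process obtains all guards before $x^*$ with probability
\[
E'\Bigl[\prod_{t<\tau}(1-\eta_t)\Bigr]\ge\exp\Bigl(-\frac{32}{n}\,E'\Bigl[\sum_{t<\tau}\frac1{|P_t|}\Bigr]\Bigr)\ge n^{-O(1)} .
\]

From then on, until $x^*$ is created, the guards stay and all members of the population have distance at least $R$ from $x^*$. SEMO3D cannot create $x^*$ from such a population. GSEMO3D does so with probability at most $n^{-R}$ per step.
\end{proof}

\section{Conclusions}

We determined how many profit values the $3$-objective formulation can handle with $1$-bit flips. For up to three values, the relevant Pareto optimal solutions are connected by short paths, and the bound $O(\pmax n^2)$ known for unit profits carries over to tie-free instances. For four values, a linear number of simultaneous flips can be necessary. One additional objective for every three further values restores the bound.

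Two questions remain open. Our lower bound gives an inverse polynomial failure probability, which settles the expected runtime but does not rule out restarts. It would be interesting to know whether four values can cause failure with high probability. Furthermore, our instance has profits of size $O(n^3)$. For integer profits of at most $\Delta$, connecting the Pareto set can therefore require $\Omega(\Delta^{1/3})$ simultaneous flips, and we do not know the exact order of growth.

\end{document}
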